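# Graph Indistinguishability by Conjunctive Queries of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Two graphs admit equally many homomorphisms from every graph of treewidth at most $k$ exactly when the $k$-dimensional Weisfeiler–Leman (WL) algorithm does not distinguish them. For fixed $k$, this relation is decidable in polynomial time and is weaker than isomorphism. We ask what happens when existential quantifiers are allowed, so that we count answers to conjunctive queries of treewidth at most $k$. Göbel, Goldberg and Roth (PODS 2024) showed that, already for acyclic queries, the resulting relation is not a level of the WL-hierarchy.

We characterise the relation by a *signed* WL-algorithm, which colours sets of tuples. We prove that deciding it is EXPTIME-complete for every fixed $k\ge 1$, even on uncoloured connected bipartite graphs. The relations form a strict hierarchy, so none of them is isomorphism.

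This changes if queries may contain disequalities, even when these count towards the treewidth. We prove that the answer counts of such queries of treewidth two determine every graph up to isomorphism, whereas treewidth one does not suffice. Consequently, any graph invariant that determines the answer counts of all ordinary acyclic queries is at least as hard to compare as graph isomorphism is to decide.

## 1 Introduction

The Weisfeiler–Leman (WL) algorithm compares graphs by repeatedly refining a colouring of tuples of vertices. Write $G\cong_k G'$ if its $k$-dimensional version fails to distinguish $G$ and $G'$. Three results describe how it relates to counting homomorphisms.

- (I) The homomorphism counts from all graphs determine a graph up to isomorphism [12].
- (II) The counts from graphs of treewidth at most $k$ determine precisely its $\cong_k$-class [7, 8].
- (III) For each fixed $k$, the relation $\cong_k$ is strictly coarser than isomorphism [3], and deciding it is P-complete [11].

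Homomorphisms are the answers to conjunctive queries without quantifiers. Göbel, Goldberg and Roth [10] extended this theory to queries with existential quantifiers. They showed that the WL-dimension of a connected query with at least one free variable equals its *semantic extension width*. They deduced that such queries of semantic extension width at most $k$ characterise $\cong_k$.

They also observed that bounding the treewidth leads to a different relation. No level of the WL-hierarchy determines the answer counts of all acyclic queries. Yet these counts do not separate a $6$-cycle from two triangles, which the $2$-dimensional algorithm does. Their results compare this relation with WL-equivalence, but they do not describe it or decide it. This leads to our question: *What do the answer counts of bounded-treewidth queries reveal about a graph, and how hard is it to decide whether two graphs agree on all of them?*

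### 1.1 Conjunctive Queries and Indistinguishability

Following [10], a *conjunctive query* is a pair $(H,X)$, where $H$ is a graph whose vertices are variables. The variables in $X\subseteq V(H)$ are *free*, and the others are *quantified*. Each edge $zz'$ stands for the atom $E(z,z')$. In a *query with disequalities*, each edge of $H$ stands either for $E(z,z')$ or for $z\ne z'$.

A *solution* in a graph $G$ is a map $h\colon V(H)\to V(G)$ satisfying all atoms. An *answer* is the restriction of a solution to $X$. The set of answers is denoted by $\mathrm{Ans}((H,X),G)$.

The treewidth of the query is the treewidth of $H$. In particular, disequalities count towards it. Let $\mathcal T_k$ be the class of conjunctive queries of treewidth at most $k$, and let $\mathcal T_k^{\ne}$ be the corresponding class of queries with disequalities. The members of $\mathcal T_1$ are the *acyclic* queries. For a class $\Psi$, write $G\cong_\Psi G'$ if every query in $\Psi$ has equally many answers in $G$ and $G'$.

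### 1.2 Our Contributions

Our first result is the analogue of (II). The signed WL-algorithm (Definition 10) colours non-empty sets of $(k+1)$-tuples, and it counts them with signs given by their cardinalities.

**Theorem 1.** *Let $k\ge1$. Then $G\cong_{\mathcal T_k}G'$ if and only if the $k$-dimensional signed WL-algorithm does not distinguish $G$ and $G'$.*

The algorithm takes exponential time. Our second result shows that this is inherent, even for acyclic queries.

**Theorem 2.** *For every fixed $k\ge1$, deciding whether $G\cong_{\mathcal T_k}G'$ is EXPTIME-complete. Moreover, deciding $\cong_\Psi$ is EXPTIME-hard for every class $\Psi$ with $\mathcal T_1\subseteq\Psi\subseteq\mathcal T_k$. Hardness holds for uncoloured connected bipartite graphs.*

By the time hierarchy theorem, no polynomial-time test has exactly the distinguishing power of acyclic queries. Without quantifiers, colour refinement is such a test.

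Despite this complexity, the answer counts determine no additional homomorphism counts.

**Proposition 3.** *Let $k\ge 1$ and let $F$ be a graph. Then $|\mathrm{Hom}(F,\cdot)|$ is invariant under $\cong_{\mathcal T_k}$ if and only if $F$ has treewidth at most $k$. Consequently, $\cong_{\mathcal T_{k+1}}$ is strictly finer than $\cong_{\mathcal T_k}$, and $\cong_{\mathcal T_k}$ is not homomorphism indistinguishability over any class of graphs.*

**Disequalities and isomorphism.** Proposition 3 shows that bounded treewidth never suffices to determine all graphs. With disequalities, however, the analogue of (I) holds at treewidth two.

**Theorem 4.** *Two graphs $G$ and $G'$ are isomorphic if and only if $G\cong_{\mathcal T_2^{\ne}}G'$. The same statement is false for $\mathcal T_1^{\ne}$.*

**Invariants that determine acyclic answer counts.** Theorem 2 leaves room for an efficient invariant that is strictly *stronger* than the answer counts of acyclic queries. By [10], no WL-algorithm of fixed dimension is such an invariant. Theorem 4 implies that finding one would put graph isomorphism in P.

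**Corollary 5.** *There is a polynomial-time construction $G\mapsto G^*$ such that*
$$G\cong G'\iff G^*\cong G'^*\iff G^*\cong_{\mathcal T_1}G'^*.$$
*Hence graph isomorphism reduces in polynomial time to every equivalence relation that is implied by isomorphism and implies $\cong_{\mathcal T_1}$.*

### 1.3 Discussion and Outlook

The complexity of homomorphism indistinguishability has been studied by Böker, Chen, Grohe and Rattan [2] and by Černý and Seppelt [4], among others. The work closest to Theorem 1 is the *dense* WL-algorithm of Curticapean, Neuen, Nikabadi, Seppelt and Young [6]. It colours tuples of vertex sets, uses Möbius inversion, and decides homomorphism indistinguishability over bounded cliquewidth in exponential time. Our proof of Theorem 1 shares with theirs the scheme of labelled graphs and interpolation found in [8]. They also prove PSPACE-hardness for a particular class of coloured patterns. WL-equivalence itself was recently shown to be EXPTIME-complete when the dimension is part of the input [14]. In Theorem 2, the width is fixed and may be one.

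Barceló and Romero [1] used products of structures to prove EXPTIME-hardness of finding a bounded-treewidth query that fits given examples. Lemma 12 is a simple version of that idea. In their problem, the input prescribes the examples that the query must fit. Our reduction has to enforce this through answer counts alone, and must make these counts exactly equal for all other queries. For this we combine the parity construction of Cai, Fürer and Immerman [3] with an encoding reminiscent of Feder and Vardi's reduction from constraint satisfaction to bipartite retraction [9].

We leave two questions open.

- (A) What is the complexity of $\cong_{\mathcal T_k}$ when $k$ is given in unary as part of the input? Our results show that it is EXPTIME-hard and in 2EXPTIME.
- (B) Which queries *with* quantifiers have answer counts invariant under $\cong_{\mathcal T_k}$? We do not know whether some fixed $k$ determines the clique number.

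### 1.4 Organisation of the Paper

Section 2 develops a calculus for answer counts. Section 3 proves Theorem 1 and the upper bound in Theorem 2. Section 4 contains the reduction for the lower bound, and Section 5 treats disequalities. Each of these three sections depends only on Section 2. Section 6 assembles the remaining results.

## 2 Preliminaries

Graphs are finite, undirected and, unless stated otherwise, simple. The graphs in which queries are evaluated have at least one vertex. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[P]$ for the indicator of a statement $P$.

The bag of a node $u$ in a tree decomposition is denoted by $\beta(u)$. If a decomposition of $H$ has width at most $k$, then greedy colouring from the root gives a map $\kappa\colon V(H)\to[k+1]$ that is injective on each bag. We call $\kappa$ a *bag colouring*.

An $r$-ary *relation over $G$* is a **non-empty** subset of $V(G)^r$. We write $\pi_i$ and $\pi_{ij}$ for coordinate projections, and $\pi_{-i}$ for the projection that deletes coordinate $i$.

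### 2.1 Labelled Queries

In this subsection, queries may have disequalities.

**Definition 6.** An *$r$-labelled query* $\psi$ is a query $(H,X)$ together with distinct variables $z_1,\dots,z_r$, each of which may be free or quantified. For $a\colon X\to V(G)$, let
$$\psi(a)=\{(h(z_1),\dots,h(z_r)) : h\text{ is a solution extending }a\}.$$
For an $r$-ary relation $T$ over $G$, let $f_\psi(T)=|\{a: T\subseteq\psi(a)\}|$.

The *gluing* $\psi\cdot\psi'$ of two $r$-labelled queries is obtained from their disjoint union by identifying equally labelled variables. An identified variable is free if it is free in either query.

**Lemma 7.**

1. *$f_{\psi\cdot\psi'}=f_\psi f_{\psi'}$.*
2. *Let $\psi'$ arise from $\psi$ by adding an isolated quantified variable with a new label, and let $\pi$ delete the new coordinate. Then $f_{\psi'}(T)=f_\psi(\pi T)$.*
3. *Let $\psi'$ arise from $\psi$ by removing some labels, and let $\pi$ delete the corresponding coordinates. Then*
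$$f_{\psi'}(S)=\sum_{U:\ \pi U=S}(-1)^{|U|-|S|}f_\psi(U).$$

*Proof.* For (1), suppose that $T\subseteq\psi(a)\cap\psi'(a')$. The value of any free labelled variable can be read from a tuple of $T$. Thus $a$ and $a'$ agree on shared variables, and such pairs $(a,a')$ correspond bijectively to the assignments counted by $f_{\psi\cdot\psi'}(T)$. Part (2) is immediate.

For (3), every set $R$ of tuples satisfies
$$\sum_{U\subseteq R,\ \pi U=S}(-1)^{|U|-|S|}=\prod_{s\in S}\ \sum_{\emptyset\ne U_s\subseteq R\cap\pi^{-1}(s)}(-1)^{|U_s|-1}=\mathbf 1[S\subseteq\pi R].\tag{1}$$
Apply this to $R=\psi(a)$, note that $\pi R=\psi'(a)$, and sum over $a$. ∎

Removing all labels gives
$$|\mathrm{Ans}((H,X),G)|=\sum_{T\text{ over }G}(-1)^{|T|-1}f_\psi(T).\tag{2}$$

### 2.2 Interpolation

**Lemma 8.** *Let $\mathcal F$ be a set of functions from a finite set $\Omega$ to $\mathbb Q$ that contains the constant $1$ and is closed under products. Call two points equivalent if all functions in $\mathcal F$ agree on them. Then the linear span of $\mathcal F$ consists of all functions that are constant on equivalence classes.*

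*Proof.* Fix $\omega\in\Omega$. For each inequivalent $\omega'$, choose $f\in\mathcal F$ separating the two points, and form $(f-f(\omega'))/(f(\omega)-f(\omega'))$. The product of these functions lies in the span and is the indicator of the class of $\omega$. The other inclusion is clear. ∎

**Lemma 9.** *Suppose that $G\cong_{\mathcal T_1}G'$. Let $(H,X)\in\mathcal T_1$, and let $D_x$ be a set of integers for each $x\in X$. Then $G$ and $G'$ have equally many answers $a$ such that $\deg a(x)\in D_x$ for all $x\in X$.*

*Proof.* Attaching $r_x\ge0$ free leaves to each $x\in X$ gives an acyclic query with $\sum_a\prod_x(\deg a(x))^{r_x}$ answers, where $a$ ranges over the answers to $(H,X)$. So every monomial in the degrees has the same sum over both answer sets. Apply Lemma 8 to these monomials on the disjoint union of the answer sets. ∎

## 3 Upper Bound: The Signed WL-Algorithm

Fix $k\ge1$ and graphs $G,G'$. Let $\Omega$ be the disjoint union of the sets of $(k+1)$-ary relations over $G$ and over $G'$.

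**Definition 10 (Signed WL-algorithm).** The initial colour $c_0(T)$ of $T\in\Omega$ records the indices $i$ with $|\pi_iT|=1$, and the pairs $i<j$ for which every pair in $\pi_{ij}T$ is an edge. The colour $c_{t+1}(T)$ records $c_t(T)$ and, for each $i\in[k+1]$ and each colour $\gamma$ of round $t$, the integer
$$w_{i,\gamma}(T)=\sum_{\substack{U:\ \pi_{-i}U=\pi_{-i}T\\ c_t(U)=\gamma}}(-1)^{|U|-|\pi_{-i}T|}.$$
Here $U$ ranges over relations over the same graph as $T$. The algorithm *distinguishes* $G$ and $G'$ if, for some $t$ and $\gamma$, the sum $\sum_{c_t(T)=\gamma}(-1)^{|T|-1}$ takes different values over the two graphs.

If only one-element relations are admitted, then all signs are positive, and the update rule becomes that of the usual (oblivious) WL-algorithm on $(k+1)$-tuples.

*Proof of Theorem 1.* For a $(k+1)$-labelled query $\psi$, let $J_i\psi$ be obtained by moving label $i$ to a new isolated quantified variable. Let $\mathcal L_0$ consist of the $(k+1)$-labelled conjunctive queries in which every variable is labelled. Let $\mathcal L_{t+1}$ be the closure under gluing of $\mathcal L_t\cup\{J_i\psi:\psi\in\mathcal L_t,\ i\in[k+1]\}$.

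By induction, each of these queries has a decomposition of width $k$ with all labelled variables in one bag. Conversely, every query in $\mathcal T_k$ occurs, up to isolated quantified variables, which do not affect answers. To see this, process a decomposition from the leaves upwards, using a bag colouring $\kappa$ to assign labels. At a node $u$, take the query built for each child $w$ and apply $J_i$ for all $i\notin\kappa(\beta(u)\cap\beta(w))$. Glue the results to the member of $\mathcal L_0$ that describes $\beta(u)$.

We claim that the span of $\{f_\psi:\psi\in\mathcal L_t\}$ consists of the functions on $\Omega$ that are constant on the classes of $c_t$. For $t=0$, the functions $f_\psi$ are the products of the indicators recorded by $c_0$, so Lemma 8 applies.

For the induction step, Lemma 7 gives $f_{J_i\psi}=\mathsf J_if_\psi$, where $\mathsf J_i$ is the linear operator
$$(\mathsf J_if)(T)=\sum_{U:\ \pi_{-i}U=\pi_{-i}T}(-1)^{|U|-|\pi_{-i}T|}f(U).$$
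This operator maps the indicator of $\gamma$ to $w_{i,\gamma}$. By the induction hypothesis, the functions $f_{J_i\psi}$ with $\psi\in\mathcal L_t$ therefore span the same space as the functions $w_{i,\gamma}$. So two relations agree on all $f_\psi$ with $\psi\in\mathcal L_{t+1}$ exactly when they have the same colour under $c_{t+1}$. Lemma 8 proves the claim.

By (2), $G\cong_{\mathcal T_k}G'$ holds exactly when every $f_\psi$ with $\psi\in\bigcup_t\mathcal L_t$ has the same signed sum over both graphs. By the claim, this is equivalent to the same condition for the indicators of all colours. ∎

**Lemma 11.** *For fixed $k$, the relation $\cong_{\mathcal T_k}$ is decidable in time $2^{O(n^{k+1})}$ on graphs with at most $n$ vertices.*

*Proof.* We have $|\Omega|\le 2\cdot2^{n^{k+1}}$. The partition of $\Omega$ in each round determines the next one in time polynomial in $|\Omega|$, and it stabilises within $|\Omega|$ rounds. All colour classes are unions of stable classes, so it suffices to compare the signed sums of the stable classes. ∎

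## 4 Lower Bound

Fix $k\ge1$ and put $d=k+1$. We will construct two graphs that encode parity equations on a $d$-dimensional grid and differ in one right-hand side. Each local solution of an equation is represented by a product of $d$ tree automata. To detect the difference, a query needs a connected set of quantified variables that fits into all the automata. An additional part of the graph, called the *mask*, will absorb every such set unless the automata accept a common term.

### 4.1 Tree Automata as Typed Graphs

Let $\Gamma$ be a non-empty alphabet of symbols of arity at most two. A *tree automaton* has a set of states, a set of final states, and transitions $f(q_1,\dots,q_r)\to q_0$, where $f\in\Gamma$ has arity $r$. A *run* on a term labels its nodes with states in accordance with the transitions. It is accepting if the root receives a final state.

Given automata $M_1,\dots,M_m$ over a common alphabet, it is EXPTIME-complete to decide whether some term is accepted by all of them ([15]; see also [5, Section 1.7]). By repeating automata, we may assume that $m\ge3$.

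A *typed graph* is a graph in which each vertex has a type from $\mathbb Z_3\cup(\Gamma\times\mathbb Z_3)\cup\{\mathsf{acc}\}$. Write $C\to B$ if there is a type-preserving homomorphism from $C$ to $B$. The *product* of typed graphs consists of the tuples of vertices of equal type, with coordinatewise adjacency. A typed graph maps to a product exactly when it maps to each factor.

For an automaton $M$, the typed graph $B(M)$ has the following vertices and edges.

- For each state $q$ and $s\in\mathbb Z_3$, there is a vertex $(q,s)$ of type $s$.
- For each transition $f(q_1,\dots,q_r)\to q_0$ and $s\in\mathbb Z_3$, there is a vertex of type $(f,s)$, adjacent to $(q_j,s+j)$ for $0\le j\le r$.
- For each final state $q$, there is a vertex of type $\mathsf{acc}$, adjacent to $(q,0)$.

Let $M_0$ have states $0$ and $1$, of which only $0$ is final. It has all transitions except those with $q_1=\dots=q_r=1$ and $q_0=0$. In particular, $f\to0$ is excluded when $f$ has arity zero. Every run of $M_0$ is constantly $1$, so $M_0$ accepts nothing. Put $A=B(M_0)$ and $B_i=B(M_i)$ for $i\in[m]$.

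**Lemma 12.**

1. *If $M_1,\dots,M_m$ accept a common term, then there is a typed tree $C$ with $C\to B_i$ for all $i\in[m]$ and $C\not\to A$. It has at least two vertices, exactly one of which has type $\mathsf{acc}$.*
2. *Otherwise, every typed graph $C$ with $C\to B_i$ for all $i\in[m]$ satisfies $C\to A$.*

*Proof.* For (1), take the nodes of the term as vertices. Give the root type $0$, and give the $j$-th child of a node of type $s$ the type $s+j$. For each node with symbol $f$ and type $s$, add a vertex of type $(f,s)$ adjacent to that node and its children. Finally, attach a vertex of type $\mathsf{acc}$ to the root. Since $s,s+1,s+2$ are distinct, the resulting tree maps to $B(M)$ exactly when $M$ accepts the term.

For (2), let $M$ be the product automaton, so that $B(M)$ is the product of $B_1,\dots,B_m$. Send a state of $M$ to $1$ if it labels the root of some run, and to $0$ otherwise. This sends transitions of $M$ to transitions of $M_0$. It sends final states to $0$, because $M$ accepts nothing. Hence $C\to B(M)\to A$. ∎

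### 4.2 The Graphs $G_W$

Let $\Lambda$ be the grid on $[m]^d$, in which two points are adjacent if they differ by one in a single coordinate. For a point $p$, let $\delta(p)$ be its set of incident edges, and let $B_p$ be the product of $B_{p_1},\dots,B_{p_d}$.

For $F\subseteq E(\Lambda)$, let $\partial F$ be the set of points incident with an odd number of edges of $F$. Since $\Lambda$ is connected, the sets of the form $\partial F$ are exactly the sets of even size.

**Definition 13.** For $W\subseteq V(\Lambda)$, the graph $G_W$ is built as follows. Types are only used to describe it, and the final graph is uncoloured.

- **Tracks.** For each point $p$ and each $S\subseteq\delta(p)$ with $|S|\equiv\mathbf 1[p\in W]\pmod 2$, take a copy of $B_p$ with vertices $(p,S,b)$, where $b\in V(B_p)$. We call it the track $(p,S)$, and say that it lies *over* $p$.
- **Mask.** Take one copy of $A$.
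- **Markers.** For each type $\tau$, add a vertex $\mu_\tau$ adjacent to all track and mask vertices of type $\tau$.
- **Literals.** For each $e\in E(\Lambda)$ and $c\in\{0,1\}$, add a vertex $(e,c)$ adjacent to the $\mathsf{acc}$-vertex of the mask. Join it also to all $\mathsf{acc}$-vertices of the track $(p,S)$ whenever $e\notin\delta(p)$ or $c=\mathbf 1[e\in S]$.
- **Padding.** Call the sets $\{\mu_\tau\}$ and $\{(e,0),(e,1)\}$ *ports*, and number them $1,\dots,K$. Let $N$ be two more than the number of vertices so far. For each $j\in[K]$, add $(K+j)N$ vertices adjacent to all vertices of port $j$.
- **Hubs.** The graph so far is bipartite: put the types in $\mathbb Z_3$ on the left and the other types on the right, each marker opposite its type, the literals on the left, and each padding vertex opposite its port. Add one *hub* to each side. Join each hub to every vertex on the other side **except the markers**. In particular, the hubs are adjacent.

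The graph $G_W$ is connected and bipartite. Since $d$ is fixed, it can be computed in polynomial time. The numbers $K$ and $N$ do not depend on $W$.

Port $j$ consists precisely of the vertices with degree in $[(K+j)N,(K+j+1)N)$. Indeed, each hub is adjacent to the padding of at least two ports, and so has degree at least $(2K+3)N$. Every other vertex outside the ports has degree below $N$.

Fix a point $o$. Our reduction outputs $G_\emptyset$ and $G_{\{o\}}$.

**Lemma 14.** *If $M_1,\dots,M_m$ accept a common term, then $G_\emptyset\not\cong_{\mathcal T_1}G_{\{o\}}$.*

*Proof.* Take $C$ from Lemma 12(1) and make all its vertices quantified. Attach a free leaf $x_y$ to each $y\in V(C)$. For each $e\in E(\Lambda)$, attach a free leaf $x_e$ to the $\mathsf{acc}$-vertex of $C$.

For $Z\subseteq E(\Lambda)$, let $a_Z$ send each $x_y$ to the marker of the type of $y$, and each $x_e$ to $(e,\mathbf 1[e\in Z])$. These are exactly the assignments sending each free variable to its intended port. Ports are recognised by their degrees. By Lemma 9, it therefore suffices to show that the number of answers of the form $a_Z$ differs between the two graphs.

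A solution extending $a_Z$ sends each vertex of $C$ to a track, mask or padding vertex. The subgraph induced by these vertices is the disjoint union of the tracks, the mask and isolated vertices. Since $C$ is connected and has an edge, it is mapped into a single track or into the mask, preserving types. The mask is impossible, whereas $C$ maps to every track. The atoms involving the variables $x_e$ hold in the track $(p,S)$ exactly when $S=Z\cap\delta(p)$.

Thus $a_Z$ is an answer in $G_W$ exactly when some point $p$ satisfies $|Z\cap\delta(p)|\equiv\mathbf 1[p\in W]\pmod 2$. Equivalently,
$$\partial Z\ne V(\Lambda)\setminus W.$$
So all the assignments $a_Z$ are answers if and only if $|V(\Lambda)\setminus W|$ is odd. This holds for exactly one of $W=\emptyset$ and $W=\{o\}$. ∎

### 4.3 Proving Indistinguishability

Throughout this subsection, assume that $M_1,\dots,M_m$ accept no common term.

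The *shadow* of a track vertex $(p,S,b)$ is $(p,b)$, and its *support* is $\{p\}$. The shadow of a literal $(e,c)$ is $e$, and its support consists of the two ends of $e$. Every other vertex is its own shadow and has empty support.

Fix a query $(H,X)\in\mathcal T_k$, a rooted tree decomposition of width at most $k$, and a bag colouring $\kappa\colon V(H)\to[d]$. Fix also a map $\alpha$ that prescribes a shadow for each free variable. Let $\mathrm{Ans}_\alpha(W)$ be the set of answers in $G_W$ with these shadows. The next lemma keeps each variable away from one hyperplane of the grid.

**Lemma 15.** *There is a map $\iota\colon V(H)\to[m]$ with the following property, where $\Pi_z=\{p\in[m]^d:p_{\kappa(z)}=\iota(z)\}$. For every $W$, each answer in $\mathrm{Ans}_\alpha(W)$ extends to a solution $h$ such that, for every variable $z$, the support of $h(z)$ is disjoint from $\Pi_z$.*

*Proof.* For a free variable $x$, the support is determined by $\alpha(x)$ and has at most two points. Since $m\ge3$, we can choose $\iota(x)$ so that $\Pi_x$ misses it.

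Call a quantified variable *guarded* if it has a free neighbour that $\alpha$ sends to a marker. Choose one such marker $\mu_\tau$ and give the variable type $\tau$. A *block* is a component of the typed graph induced by the guarded variables. Define $\iota$ arbitrarily on unguarded quantified variables. On a block $C$, use the first of the following cases that applies.

**Case 1.** The map $\alpha$ places some free neighbour of $C$ in the mask or in a track over a point $p$. For a track, choose $\iota$ so that $p\notin\Pi_y$ for all $y\in V(C)$. For the mask, choose $\iota$ arbitrarily.

**Case 2.** There is an $i\in[m]$ with $C\not\to B_i$. Set $\iota(y)=i$ for all $y\in V(C)$.

**Case 3.** Otherwise, $C\to A$ by Lemma 12(2). Choose $\iota$ arbitrarily.

Now let $h$ be any solution extending an answer in $\mathrm{Ans}_\alpha(W)$. It sends guarded variables to track, mask or padding vertices. Simultaneously move every unguarded quantified variable $y$ to the hub on the side of $h(y)$. No neighbour of $y$ is then on a marker, so we still have a solution. These variables now have empty support.

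A block with no variable in a track also has empty supports. Suppose instead that a variable of a block $C$ is sent to a track over $p'$. Then all of $C$ is sent to that track, preserving types.

In Case 1, the chosen free neighbour must lie in the same track, so $p'=p$, as required. In Case 2, no coordinate of $p'$ equals $i$, because $B_{p'}$ maps to each of its factors.

In Case 3, all neighbours of $C$ outside $C$ lie on markers, literals or hubs. If such a vertex is adjacent to a track vertex of type $\tau$, then it is adjacent to every mask vertex of type $\tau$. We may therefore replace $h$ on $C$ by a type-preserving homomorphism to the mask, where supports are empty. Distinct blocks are non-adjacent, so these replacements are independent. ∎

**Lemma 16.** *If $M_1,\dots,M_m$ accept no common term, then $G_\emptyset\cong_{\mathcal T_k}G_{\{o\}}$.*

*Proof.* It suffices to show that $|\mathrm{Ans}_\alpha(\emptyset)|=|\mathrm{Ans}_\alpha(\{o\})|$, since we can then sum over $\alpha$. Let $\mathcal H(W)$ be the set of solutions in $G_W$ that have shadows $\alpha$ on $X$ and satisfy the support condition of Lemma 15. Their restrictions to $X$ form exactly $\mathrm{Ans}_\alpha(W)$.

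All the graphs $G_W$ are induced subgraphs of one graph $\widehat G$, which has the same adjacency rules and padding, and has a track $(p,S)$ for every $S\subseteq\delta(p)$. For $F\subseteq E(\Lambda)$, define
$$\theta_F(p,S,b)=(p,\ S\triangle(F\cap\delta(p)),\ b),\qquad \theta_F(e,c)=(e,\ c\oplus\mathbf 1[e\in F]),$$
and let $\theta_F$ fix all other vertices. This is an automorphism of $\widehat G$ that preserves shadows and maps $G_\emptyset$ onto $G_{\partial F}$.

If $Y$ is a subset of a bag, then $\kappa$ is injective on $Y$. Hence $\bigcap_{z\in Y}\Pi_z$ is a non-empty connected subgrid, where the empty intersection is all of $\Lambda$. For each node $u$, choose a point $p^u\in\bigcap_{z\in\beta(u)}\Pi_z$.

For the root $r$, let $F_r$ be the edge set of a path from $o$ to $p^r$. For a child $w$ of $u$, choose a path from $p^u$ to $p^w$ inside $\bigcap_{z\in\beta(u)\cap\beta(w)}\Pi_z$, and let $F_w$ be the symmetric difference of its edge set with $F_u$. Then $\partial F_u=\{o\}\triangle\{p^u\}$ for every node $u$.

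Consider a variable $z$, and let $V_z(W)$ be the set of vertices of $G_W$ whose supports miss $\Pi_z$. The nodes $u$ with $z\in\beta(u)$ form a subtree, so their sets $F_u$ differ only in edges inside $\Pi_z$. The corresponding maps $\theta_{F_u}$ therefore have a common restriction $\theta_z$ to $V_z(\emptyset)$. Since $p^u\in\Pi_z$, we have $V_z(\{o\}\triangle\{p^u\})=V_z(\{o\})$. Thus $\theta_z$ is a bijection from $V_z(\emptyset)$ to $V_z(\{o\})$.

The ends of an edge $zz'$ of $H$ share a bag, so $\theta_z$ and $\theta_{z'}$ are restrictions of a single automorphism of $\widehat G$. It follows that
$$h\longmapsto\bigl(z\mapsto\theta_z(h(z))\bigr)$$
is a bijection from $\mathcal H(\emptyset)$ to $\mathcal H(\{o\})$. Two solutions agree on $X$ exactly when their images do. Hence the numbers of restrictions to $X$ are equal. ∎

## 5 Queries with Disequalities

In this section, assume that $G\cong_{\mathcal T_2^{\ne}}G'$. We will show that $G\cong G'$. The graphs have the same number $n$ of vertices and the same number of edges. This settles the case $n\le3$, so assume that $n\ge4$.

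The plan is to match a linear order on $V(G)$, viewed as a single binary relation, with a linear order on $V(G')$. The bijection between these orders will be an isomorphism.

### 5.1 Invariants of Binary Relations

Call a $2$-labelled query with disequalities *thin* if it has a tree decomposition of width at most two with both labelled variables in one bag. Thin queries are closed under gluing and under exchanging the labels. They are also closed under *composition*, which identifies the second labelled variable of $\psi$ with the first of $\psi'$ and removes the label of that variable. By Lemma 7, the composition has the function $f_\psi*f_{\psi'}$, where
$$(f*g)(T)=\sum_{U\subseteq V^3:\ \pi_{13}U=T}(-1)^{|U|-|T|}f(\pi_{12}U)\,g(\pi_{23}U).\tag{3}$$
Here and below, $V$ is the vertex set of the graph over which $T$ lies.

Let $\Omega$ be the disjoint union of the sets of binary relations over $G$ and over $G'$. Write $T\sim T'$ if $f_\psi(T)=f_\psi(T')$ for all thin $\psi$. An *invariant* is a function $\Omega\to\mathbb Q$ that is constant on the classes of $\sim$. By Lemma 8, the invariants are the linear combinations of the functions $f_\psi$ with $\psi$ thin. As $*$ is bilinear, invariants are closed under $*$.

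Let $D=\{(a,b)\in V^2:a\ne b\}$.

**Lemma 17.** *The following functions of $T$ are invariants:*

1. *$|\pi_1T|$, $|\pi_2T|$ and $|\pi_1T\cup\pi_2T|$;*
2. *the number of edges spanned by $V\setminus\pi_2T$, and the sum of the degrees of its vertices;*
3. *$|T\cap D|$ and $|T\setminus D|$, and hence $|T|$.*

*Proof.* Take $z_1,z_2$ to be quantified and $x,x'$ to be free. The queries $x\ne z_1$, $x\ne z_2$ and $x\ne z_1\wedge x\ne z_2$ count the complements of the three sets in (1). For (2), use $x\ne z_2\wedge x'\ne z_2\wedge E(x,x')$ and $x\ne z_2\wedge E(x,x')$. All these queries are thin.

For (3), put $e_R(T)=\mathbf 1[T\subseteq R]$ for $R\subseteq V^2$. Then $e_Re_{R'}=e_{R\cap R'}$. By equation (1), we also have $e_R*e_{R'}=e_{R\circ R'}$, where $\circ$ is composition of relations. The function $e_D$ is an invariant, since it belongs to the query $z_1\ne z_2$. So is
$$g=\sum_{a,b,c\text{ distinct}}e_{\{a,c\}\times\{b,c\}},$$
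because $g(T)$ is determined by $n$ and the three cardinalities in part (1).

If $a\ne a'$, $b\ne b'$ and $Q=\{a,a'\}\times\{b,b'\}$, then
$$D\circ Q\circ D=V^2,\qquad D\circ\bigl(Q\setminus\{(a',b')\}\bigr)\circ D=V^2\setminus\{(a,b)\}.\tag{4}$$
Indeed, a pair lies in $D\circ R\circ D$ exactly when it differs in both coordinates from some member of $R$.

Define $\lambda=\sum_{a\ne b}e_{V^2\setminus\{(a,b)\}}$ and $\nu=\sum_ce_{V^2\setminus\{(c,c)\}}$. Thus $\lambda(T)=n(n-1)-|T\cap D|$ and $\nu(T)=n-|T\setminus D|$. Intersecting $\{a,c\}\times\{b,c\}$ with $D$ removes just $(c,c)$. So (4) gives
$$e_D*(e_D\,g)*e_D=(n-2)\lambda,$$
and $\lambda$ is an invariant.

Next expand $e_D*(\lambda g)*e_D$. Each term removes one pair of $D$ from a set $\{a,c\}\times\{b,c\}$. By (4), removing $(a,b)$, $(a,c)$ or $(c,b)$ produces the complement of $(c,c)$, $(c,b)$ or $(a,c)$, respectively. Every other choice produces $V^2$. Hence
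$$e_D*(\lambda g)*e_D=(n-1)(n-2)\nu+2(n-2)\lambda+c_n,$$
where $c_n$ depends only on $n$. Therefore $\nu$ is an invariant too. ∎

### 5.2 Moving Columns

The *column* of a vertex $b$ in $T$ is $T^b=\{a:(a,b)\in T\}$. Rows are defined symmetrically. For a map $\rho\colon\pi_2T\to V$, let
$$\rho T=\{(a,\rho(b)):(a,b)\in T\}.$$
We say that $\rho$ *moves* $b$ if $\rho(b)\ne b$.

**Lemma 18.** *Let $j\ge0$, and let $\gamma$ be a union of classes of $\sim$. The number of maps $\rho$ that move exactly $j$ vertices and satisfy $\rho T\in\gamma$ is an invariant of $T$.*

*Proof.* Let $f$ be the indicator of $\gamma$. Let $g_j(S)$ indicate that $|S|=|\pi_2S|$ and $|S\cap D|=j$. By Lemma 17, $g_j$ is an invariant, and hence so is $f*g_j$.

Consider a set $U$ in the sum (3) with $g_j(\pi_{23}U)=1$. Then $\pi_{23}U=\{(\rho(b),b):b\in\pi_2T\}$ for a map $\rho$ moving exactly $j$ vertices. This forces
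$$U=\{(a,\rho(b),b):(a,b)\in T\}.$$
Conversely, each such $\rho$ gives one such $U$. Since $|U|=|T|$ and $\pi_{12}U=\rho T$, all signs are positive, and $(f*g_j)(T)$ is the required number. ∎

**Lemma 19.** *If $L$ is a strict linear order on $V(G)$ and $L'\sim L$ is a relation over $G'$, then $L'$ is a strict linear order on $V(G')$.*

*Proof.* By Lemma 17, $L'$ is irreflexive. For an irreflexive $T$, the relation $\rho T$ is irreflexive exactly when $\rho(b)\notin T^b$ for all $b\in\pi_2T$. The number of such maps moving $j$ vertices is the coefficient of $\xi^j$ in
$$\prod_{b\in\pi_2T}\bigl(1+(n-1-|T^b|)\,\xi\bigr).$$
By Lemma 18, this polynomial is the same for $L$ and $L'$. Together with $|\pi_2T|$, it determines the multiset of column sizes. So the columns of $L'$ have sizes $0,1,\dots,n-1$. Exchanging the labels shows the same for its rows.

Any irreflexive set of pairs with these row and column sizes is a strict linear order. Indeed, the vertex whose row has size $n-1$ belongs to every other column, so its own column is the empty one. Deleting this vertex leaves row and column sizes $0,\dots,n-2$, and induction applies. ∎

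### 5.3 Constructing the Isomorphism

**Lemma 20.** *The graphs $G$ and $G'$ are isomorphic.*

*Proof.* Enumerate $V(G)$ as $v_1,\dots,v_n$, and let $L=\{(v_i,v_j):i<j\}$. By (2), the sum $\sum_T(-1)^{|T|-1}f(T)$ is the same over both graphs for every invariant $f$. Apply this to the indicator of the class of $L$. All members of this class have the same size, so the sum over $G$ is non-zero. Hence there is a relation $L'\sim L$ over $G'$. By Lemma 19, $L'=\{(v'_i,v'_j):i<j\}$ for an enumeration $v_1',\dots,v_n'$ of $V(G')$.

For a set $I$ with $n\in I\subseteq\{2,\dots,n\}$, put
$$L_I=\{(v_i,v_j):i<j,\ j\in I\},$$
and define $L'_I$ in the same way. We prove that $L_I\sim L'_I$ by downward induction on $|I|$. For $I=\{2,\dots,n\}$, this is the choice of $L'$.

Suppose that $L_I\sim L'_I$, and let $i\in I\setminus\{n\}$. Moving only $v_i$, to $v_n$, turns $L_I$ into $L_{I\setminus\{i\}}$. By Lemma 18, some map $\rho'$ moves a single vertex $v'_p$, to $v'_q$ say, and satisfies $\rho'L'_I\sim L_{I\setminus\{i\}}$. We now use Lemma 17 three times. The relation $\rho'L'_I$ is irreflexive, so $q>p$. It has $|I|-1$ non-empty columns, so $q\in I$, and hence $\rho'L'_I=L'_{I\setminus\{p\}}$. Its size is $|L_I|-(i-1)$, so $p=i$. This completes the induction.

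Now apply Lemma 17(2) with $I=[n]\setminus J$. Whenever $1\in J\subseteq[n-1]$, the sets $\{v_j:j\in J\}$ and $\{v'_j:j\in J\}$ span equally many edges and have equal degree sums.

The edge counts for $J=\{1,i\}$ and $J=\{1,i,j\}$ show that $v_i\mapsto v'_i$ is an isomorphism from $G-v_n$ to $G'-v'_n$. The degree sums for $J=\{1\}$ and $J=\{1,i\}$ show that $\deg v_i=\deg v'_i$ for all $i<n$. So $v_i$ is adjacent to $v_n$ exactly when $v'_i$ is adjacent to $v'_n$. ∎

## 6 Main Results and Consequences

*Proof of Theorem 2.* Membership in EXPTIME is Lemma 11. Let $\mathcal T_1\subseteq\Psi\subseteq\mathcal T_k$. By Lemmas 14 and 16, the connected bipartite graphs $G_\emptyset$ and $G_{\{o\}}$ satisfy $G_\emptyset\cong_\Psi G_{\{o\}}$ exactly when the automata accept no common term. Since EXPTIME is closed under complement, this proves hardness. ∎

*Proof of Theorem 4.* Isomorphic graphs have the same answer counts, and Section 5 proves the converse for $\mathcal T_2^{\ne}$.

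For $\mathcal T_1^{\ne}$, we extend the example of [10] to disequalities. Realise both $2K_3$ and $C_6$ on $\mathbb Z_3\times\mathbb Z_2$. In $2K_3$, the vertices $(i,s)$ and $(j,t)$ are adjacent if $i\ne j$ and $s=t$. In $C_6$, they are adjacent if $i\ne j$ and $s\ne t$.

Let $(H,X)\in\mathcal T_1^{\ne}$. As $H$ is a forest, there is a map $\varepsilon\colon V(H)\to\mathbb Z_2$ that changes across each atom $E(z,z')$ and is constant across each disequality. Adding $(0,\varepsilon(z))$ to the value of each variable $z$ is a bijection between the solutions in the two graphs. It acts on each variable separately, so it induces a bijection between the answers. ∎

### 6.1 Strictness of the Hierarchy

*Proof of Proposition 3.* If $F$ has treewidth at most $k$, then $(F,V(F))\in\mathcal T_k$. Otherwise, a theorem of Neuen [13] provides graphs $G\cong_kG'$ with $|\mathrm{Hom}(F,G)|\ne|\mathrm{Hom}(F,G')|$.

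For $r\ge1$, let $G^{+r}$ be obtained from $G$ by adding $r$ looped vertices, each adjacent to all other vertices. Let $K$ be the complete graph on $|V(F)|$ vertices. The tensor product $G^{+r}\otimes K$ is a simple graph. Answers in a tensor product are pairs of answers in the factors, and in $G^{+r}$ all quantified variables can be sent to a new vertex. Therefore
$$|\mathrm{Ans}((H,X),G^{+r}\otimes K)|=|\mathrm{Ans}((H,X),K)|\cdot\sum_{S\subseteq X}r^{|X\setminus S|}\,|\mathrm{Hom}(H[S],G)|.$$
By (II), it follows that $G^{+r}\otimes K\cong_{\mathcal T_k}G'^{+r}\otimes K$ for all $r\ge1$. For the query $(F,V(F))$, the two counts are polynomials in $r$ with different constant terms. They therefore differ for some $r\ge1$.

Taking $F=K_{k+2}$ proves strictness. Finally, suppose that $\cong_{\mathcal T_k}$ were homomorphism indistinguishability over a class $\mathcal F$. All members of $\mathcal F$ would have treewidth at most $k$, so $\cong_k$ would imply $\cong_{\mathcal T_k}$. But the star with a quantified centre and $k+1$ free leaves is acyclic and has WL-dimension $k+1$ [10]. ∎

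### 6.2 Acyclic Queries and Graph Isomorphism

*Proof of Corollary 5.* Let $V=V(G)$. The graph $G^*$ has a *bag vertex* for each $\bar v\in V^3$. For each $I\subseteq[3]$ and $\bar w\in V^I$, it also has an *$I$-vertex* $(I,\bar w)$. Join each bag vertex $\bar v$ to $(I,\bar v|_I)$ for every $I$.

Add one marker for each of the following fifteen sets, adjacent to its members:

- the $I$-vertices, for each $I\subseteq[3]$;
- all bag vertices;
- the bag vertices with $v_iv_j\in E(G)$, for each $i<j$;
- the bag vertices with $v_i\ne v_j$, for each $i<j$.

Let $N$ be the number of vertices so far, and attach $jN$ leaves to the $j$-th marker. That marker is then the only vertex with degree in $[jN,(j+1)N)$. The construction takes polynomial time and preserves isomorphism.

It remains to show that $G^*\cong_{\mathcal T_1}G'^*$ implies $G\cong G'$. The order of $G^*$ is a strictly increasing function of $|V|$, so $G$ and $G'$ have the same order. Let $(H,X)\in\mathcal T_2^{\ne}$. Choose a decomposition of width at most two with at least two nodes, and a bag colouring $\kappa\colon V(H)\to[3]$.

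We build an acyclic query. Subdivide every edge of the decomposition tree, and regard all vertices of the resulting tree as quantified variables. Attach each $x\in X$, as a free variable, to one node whose bag contains it. Then impose the following requirements by attaching further free leaves, whose values we prescribe to be the appropriate markers.

- A node $u$ is sent to a bag vertex that satisfies all atoms within $\beta(u)$, where each variable $z$ is read from coordinate $\kappa(z)$.
- The variable subdividing $uw$ is sent to a $\kappa(\beta(u)\cap\beta(w))$-vertex.
- Each $x\in X$ is sent to a $\{\kappa(x)\}$-vertex.

None of the constrained variables can be sent to one of the leaves added to a marker. Each has a constrained neighbour, which would then have to lie on that marker, and no marker is adjacent to a marker.

The subdivision variables force neighbouring bags to agree on their common variables. Hence the answers with the prescribed marker values correspond bijectively to $\mathrm{Ans}((H,X),G)$. The same holds for $G'$, and Lemma 9 shows that the two numbers are equal. Thus $G\cong_{\mathcal T_2^{\ne}}G'$, and Theorem 4 gives $G\cong G'$. ∎
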